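# Class-Averaging Sorts Long-Tailed Classes by Latitude

Claude

*Autonomous unpublished manuscript*

## Abstract

Balanced contrastive learning (BCL) averages the negatives of each class so that frequent classes do not crowd rare ones on the hypersphere. Its theory has centered on whether the classes form a regular simplex, which cannot exist when classes far outnumber dimensions. In this paper, we ask where the head and tail classes go in that case. We prove that BCL chooses a pole and sorts the classes by frequency along the latitude. With many classes and low temperature, each class lies on the boundary of the polar cap whose area equals the share of the data in the more frequent classes. The optimal loss is the label entropy, shifted by a constant, plus an explicit Dirichlet energy. The same sorting occurs at every fixed temperature and dimension under arbitrarily mild imbalance, given enough classes. The supervised contrastive loss forces no such arrangement at the same precision. In the low-temperature limit, class-averaging also gives the tail no extra room, whether the number of classes is far below or far above the capacity of the sphere.

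## 1. Introduction

Supervised contrastive learning (SCL) [13] is a standard way to learn features for recognition. On balanced data, its optimal features collapse to the vertices of a regular simplex [10]. On long-tailed data, frequent classes are observed to take most of the hypersphere [14].

Zhu et al. [22] proposed BCL to remove this bias. *Class-averaging* gives every class the same weight among the negatives, and *class-complement* puts every class in every batch. They argued that the two operations restore the simplex. Jeong, Sohn and Lee [11] recently showed that they do not, because the anchors remain weighted by class frequency. This rules out one configuration but leaves the optimum undescribed. Moreover, a simplex of $K$ classes needs feature dimension $h\ge K-1$. Zhu et al. train with $K=8142$ and $h=1024$, and they visualize features with $K=10$ and $h=2$.

In this paper, we ask **how much of the sphere BCL gives to the tail, and where it puts the tail**. Class-averaging makes anchors and negatives follow different distributions. A frequent class counts heavily as an anchor but only once as a negative, so frequent classes gain by moving together into a sparsely populated region. We show that this mechanism determines the global arrangement of the classes.

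Our contributions are the following.

- We decompose the loss exactly into the label entropy, a uniformity term and a sorting term, for every dimension, temperature and class distribution.
- We prove that BCL and SCL divide the area of the sphere in the same way, both far below and far above a capacity of order $\tau^{-(h-1)/2}$, where $\tau$ is the temperature.
- We prove a latitude law for all near-minimizers of BCL and compute the optimal loss, at low temperature and under mild imbalance. Weaker forms of sorting hold in high dimension and for a fixed number of classes in the plane.

## 2. Related Work

**Contrastive Geometry under Imbalance.** Behnia and Thrampoulidis [3], Nguyen et al. [17] and Vock et al. [20] describe imbalanced optima through convex programs over Gram matrices. Such descriptions need the dimension to be about as large as the number of classes. The closest work is [11], which disproves simplex optimality for BCL. It also introduces the fully balanced loss (FBCL), which averages the anchors as well. Our main results identify the minimizers of BCL in a regime where neither the simplex nor the convex program is available.

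**Many Classes in Few Dimensions.** Wang and Isola [21] show that the negative term of the contrastive loss favors the uniform measure when anchors and negatives have the same law. For balanced cross-entropy, many-class and low-temperature limits lead to uniformity [16] and to packing problems [12]. These settings have no class frequencies to sort. A physical analogue of head–tail separation is the demixing of binary Gaussian-core fluids [15].

**Scaling and Rearrangement.** We use Sinkhorn scaling [18], whose link to contrastive losses is discussed in [7]. Our uniformity term is the Sinkhorn negentropy of Feydy et al. [8], up to normalization. The passage from a nonlocal energy to a gradient energy follows the idea of [5, 9]. Here the points are optimized rather than sampled, so their local equidistribution must be deduced from the loss. The final steps use classical rearrangement results [1, 2, 6, 19].

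## 3. Method

### 3.1. Preliminaries

Features are free points on the unit sphere $S\subset\mathbb R^h$, with $h\ge2$. We write $d=h-1$, $\beta=1/\tau$, and $\sigma$ for the uniform probability measure on $S$. There are $K\ge2$ classes.

**Balanced contrastive loss.** Let $B_j$ be the samples of class $j$ in a batch $B$. For an anchor $i$ of class $y$, put $A_j=B_j\setminus\{i\}$ and

$$
\mathcal L_i=-\frac1{|A_y|}\sum_{l\in A_y}\log\frac{\exp(\beta z_i\cdot z_l)}{\sum_{j=1}^K\frac1{|A_j|}\sum_{k\in A_j}\exp(\beta z_i\cdot z_k)} .
$$

As in the analyses of [22, 11], class-complement is modeled by having every class in every batch. The counts $|B_j|\ge2$ may be random. Given the counts, the $B_j$ are independent uniform subsets of their classes. The full batch is a special case. We set

$$
\mathcal L_{BCL}=\frac{\mathbb E\sum_{i\in B}\mathcal L_i}{\mathbb E|B|},\qquad \pi_j=\frac{\mathbb E|B_j|}{\mathbb E|B|}.
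$$

**Class-level loss.** Let $a$ and $b$ be positive probability vectors, the anchor weights and the negative weights. For $\zeta\in S^K$, define

$$
F(\zeta)=\sum_i a_i\ell_i,\qquad \ell_i=\log\sum_j\frac{b_j}{b_i}\,e^{\beta(\zeta_i\cdot\zeta_j-1)}. \tag{1}
$$

When each class $i$ collapses to $\zeta_i$, BCL is the case $a=\pi$, $b_i=1/K$. Adding prototypes at the points $\zeta_i$ does not change this value. FBCL is the case $a_i=b_i=1/K$. By SCL we mean its large-batch form, which is the case $a=b=\pi$ up to an additive constant. We call the weights *$\rho$-bounded* if all $a_i,b_i$ lie in $[1/(\rho K),\rho/K]$.

**Capacity.** Define

$$
M^{-1}=\int e^{\beta(x\cdot y-1)}d\sigma(y),\qquad k(x,y)=Me^{\beta(x\cdot y-1)} .
$$

Roughly, $M$ is the number of classes that the softmax can tell apart. We always have $1\le M\le e^{1/\tau}$, and $M\sim C_d\tau^{-d/2}$ as $\tau\to0$. The kernel $k$ is positive definite. We write $k_{ij}=k(\zeta_i,\zeta_j)$. For signed measures, we write $\langle\xi,\eta\rangle=\iint k\,d\xi\,d\eta$ with norm $\|\cdot\|$, and $T\eta=\int k(\cdot,y)\,d\eta(y)$. For a function $v$, $Tv$ means $T(v\sigma)$.

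**Profile and latitude.** A *profile* is a nonincreasing function $p:[0,1]\to(0,\infty)$ with integral one. It defines

$$
\pi_i=\int_{(i-1)/K}^{i/K}p,\qquad \Pi(s)=\int_0^sp .
$$

For a pole $e\in S$, we measure the latitude of $x$ by the area of the cap above it, $V_e(x)=\sigma\{y:y\cdot e\ge x\cdot e\}$. The *sorting error* of a configuration is

$$
\Lambda(\zeta)=\min_{e\in S}\frac1K\sum_i\big|V_e(\zeta_i)-(\pi_1+\dots+\pi_i)\big| .
$$

### 3.2. Analysis

We first reduce the problem to one point per class, with no condition on the dimension.

***Theorem 1.*** *For all $h,K,\tau$, the minimizers of $\mathcal L_{BCL}$ are exactly the configurations in which each class $j$ collapses to a point $\zeta_j$ and $\zeta$ minimizes $F$.*

*Proof.* See Section A of the Supplementary Material.

**Uniformity and sorting.** Let $u_i=\log(a_i/b_i)$, $H(a)=-\sum_i a_i\log a_i$, and $\psi(s)=s+e^{-s}-1\ge0$.

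***Theorem 2.*** *For every $\zeta$ there is $\varphi\in\mathbb R^K$ such that, with $\alpha_i=a_ie^{-\varphi_i}$, the matrix $P_{ij}=\alpha_i\alpha_jk_{ij}$ has row sums $a_i$. Put*

$$
\alpha=\sum_i\alpha_i\delta_{\zeta_i},\qquad g_i=\varphi_i-u_i,\qquad G_i=\log\sum_j\frac{P_{ij}}{a_i}e^{g_j}.
$$

*Then $F=H(a)-\log M+\Delta$, where*

$$
\Delta=\underbrace{2\sum_ia_i\psi(\varphi_i)+\|\alpha-\sigma\|^2}_{\text{uniformity term}}+\underbrace{\sum_{i,j}P_{ij}\,\psi(G_i-g_j)}_{\text{sorting term}}\ \ge0 . \tag{2}
$$

*Proof.* See Section A.

The uniformity term does not involve the negative weights. The sorting term is concentrated on nearby pairs, and when $\varphi$ is small it penalizes neighbors with different values of $u$. For SCL and FBCL we have $u=0$. For BCL, $u_i=\log(K\pi_i)$ is the log-frequency.

**Room for the tail.** Far from capacity, the negative weights have no effect on how the area is shared.

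***Theorem 3.*** *Fix $h$ and $\rho$. Let $K\to\infty$ and $\tau\to0$ with $\rho$-bounded weights, and let $\zeta$ minimize $F$.*

1. *If $K/M\to0$, then $\frac1K\sum_i\delta_{\zeta_i}\to\sigma$ weakly.*
2. *If $K/M\to\infty$, then $\sum_ia_i\delta_{\zeta_i}\to\sigma$ weakly and $\Delta\to0$. Moreover, $\ell_i=-\log(Ma_i)+o(1)$ for all but $o(K)$ classes.*

*Proof.* See Section B.

Below capacity, SCL already spreads the classes evenly. Above capacity, BCL spreads the *samples* evenly, just as SCL does, and its per-class loss is far from class-independent.

### 3.3. The Latitude Law

We now state the main result, which locates the classes.

***Theorem 4.*** *Fix $h\ge2$ and a profile $p\in C^1[0,1]$ with $p'<0$. Let $\tau\to0$ and $K\tau^{(h+1)/2}\to\infty$. Put*

$$
u_*=\log p\circ\Pi^{-1}\circ V_e,\qquad \mathcal D=\int|\nabla u_*|^2d\sigma .
$$

*Then for BCL,*

$$
\min F=H(\pi)-\log M+\frac\tau2\,\mathcal D+o(\tau). \tag{3}
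$$

*Every sequence of configurations with $F\le\min F+o(\tau)$ satisfies $\Lambda(\zeta)\to0$.*

*Proof.* See Section C.

Thus the head surrounds one pole and the tail is packed around the other. The assumptions allow exponential and truncated Pareto profiles with any imbalance factor.

**Mild imbalance.** Sorting does not need low temperature or severe imbalance. Let $R=\sum_{m\ge1}2^{-m}T^m$.

***Theorem 5.*** *Fix $h\ge2$, $\tau>0$, and a nonincreasing function $q:[0,1]\to\mathbb R$ with $\int q=0<\int q^2$. Take the profile $p=1+\varepsilon q$, and write $K\pi_i=1+\varepsilon q_i$ and $q_*=q\circ V_e$. Let $\varepsilon\downarrow0$ and $K\varepsilon^2\to\infty$. Then for BCL,*

$$
\min F=\log\frac KM-\frac{\varepsilon^2}2\int q_*\,Rq_*\,d\sigma+o(\varepsilon^2). \tag{4}
$$

*If $F\le\min F+o(\varepsilon^2)$, then after suitable rotations $\frac1K\sum_i\delta_{(\zeta_i,q_i)}$ converges weakly to the law of $(x,q_*(x))$ with $x\sim\sigma$.*

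*Proof.* See Section D.

If $q$ is continuous and strictly decreasing, this gives $\Lambda\to0$ again. If $q$ takes two values, the minority classes fill a cap.

**The role of class-averaging.** Suppose $a=b$, as in SCL and FBCL, and draw the $\zeta_i$ independently from $\sigma$. Jensen's inequality gives

$$
\mathbb E\Delta\le\sum_ia_i\log(1+Ma_i)\le\rho M/K .
$$

This is $o(\tau)$ in the setting of Theorem 4 and $o(\varepsilon^2)$ in that of Theorem 5. Since $\Delta\ge0$, random placement is near-optimal for these two losses at the precision that forces BCL to sort.

**High dimension.** At a fixed imbalance, a frequency axis persists uniformly in large dimensions.

***Theorem 6.*** *Let $p$ be a profile with $\int(p-1)^2>0$. There are $c,C>0$, depending only on $p$, with the following property. If $\tau\le1$, $h\ge C\tau^{-2}$ and $K\ge C/\tau$, then every minimizer of BCL has a direction $e\in S$ with*

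$$
\frac1K\sum_i(K\pi_i-1)\,\zeta_i\cdot e\ \ge\ c\sqrt\tau .
$$

*Proof.* See Section E.

For a regular simplex, this covariance is $O(K^{-1/2})$ in every direction.

**Few classes in the plane.** On the circle, the order can be found exactly for fixed $K$.

***Theorem 7.*** *Let $h=2$, $K\ge4$ and $\pi_1>\dots>\pi_K$. For all sufficiently small $\tau$, every minimizer of BCL has the cyclic order $\dots,5,3,1,2,4,6,\dots$, up to reflection.*

*Proof.* See Section E.

This last result lies below capacity, and its proof applies equally to SCL.

## 4. Example

Consider the exponential profile $p(s)\propto\rho^{-s}$, which is the shape used in long-tailed CIFAR. Here $\Pi(s)=(p(0)-p(s))/(p(0)-p(1))$. For $h=3$ we have $V_e(x)=(1-x\cdot e)/2$, so Theorem 4 gives

$$
\zeta_i\cdot e=\frac{2\pi_i-\pi_1-\pi_K}{\pi_1-\pi_K}+o(1)
$$

for all but $o(K)$ classes. One coordinate of the optimal feature is therefore an affine function of the class frequency.

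In every dimension, the rarer half of the classes fills a cap of area $1/(1+\sqrt\rho)$ in the limit. The values below are computed from this formula.

| Imbalance factor $\rho$ | 10 | 50 | 100 |
|---|---|---|---|
| Area held by the rarer half | 24.0% | 12.4% | 9.1% |
| Angular radius of its cap ($h=3$) | 58.7° | 41.2° | 35.1° |

## 5. Conclusion

We studied where BCL places long-tailed classes when no simplex is available. In the limits considered, the negative weights do not change how the area is shared. Above capacity, their mismatch with the anchor weights sorts the classes from pole to pole.

The results concern unconstrained features. They do not cover freely moving prototypes or the classification branch, and we report no training experiments. Theorem 4 fixes the dimension, so it gives no numerical guarantee at $h=1024$. The latitude law at low temperature remains open for step profiles and for $M\ll K\lesssim M/\tau$.

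---

# Supplementary Material

Constants $c,C>0$ may change from line to line. They depend only on the quantities fixed in the statement being proved.

## A. Proof of Theorem 1 and Theorem 2

**Proof of Theorem 1.** Apply Jensen's inequality to the positive class in the denominator of $\mathcal L_i$, and then use $z_i\cdot z_l\le1$ for $l\in A_y$. This gives

$$
\mathcal L_i\ge\log\Big(1+\sum_{j\ne y}\frac1{|B_j|}\sum_{k\in B_j}e^{\beta(z_i\cdot z_k-1)}\Big).
$$

The inequality is strict unless $z_l=z_i$ for all $l\in A_y$.

Choose one sample uniformly from each $B_j$, independently, and let $\xi_j$ be its feature. By concavity of the logarithm,

$$
\sum_{i\in B_y}\mathcal L_i\ge|B_y|\,\mathbb E[\ell_y(\xi)\mid B].
$$

Given the counts, the chosen samples are independent and uniform in their classes. Hence $\xi$ is independent of the counts, and $\mathcal L_{BCL}\ge\mathbb EF(\xi)\ge\min F$.

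Any two samples of one class share a batch with positive probability, so equality forces collapse. For a collapsed configuration, $\mathcal L_{BCL}=F(\zeta)$. ∎

**Proof of Theorem 2.** The function

$$
\varphi\mapsto\sum_{i,j}a_ia_jk_{ij}e^{-\varphi_i-\varphi_j}+2\sum_ia_i\varphi_i
$$

is coercive, as one sees by dropping the terms with $i\ne j$. At a minimizer, $\sum_jP_{ij}=a_i$.

From (1) and the definition of $G_i$,

$$
\ell_i+\log(Ma_i)=\log\sum_ja_jk_{ij}e^{u_i-u_j}=2\varphi_i+G_i-g_i . \tag{5}
$$

The $a$-weighted sum of the left side is $\Delta$. Since $P$ is symmetric and $\sum_{i,j}P_{ij}e^{g_j-G_i}=1$,

$$
\sum_ia_i(G_i-g_i)=\sum_{i,j}P_{ij}(G_i-g_j)=\sum_{i,j}P_{ij}\psi(G_i-g_j).
$$

Finally, $\|\alpha\|^2=\sum P_{ij}=1$ and $T\sigma=1$. Therefore $\|\alpha-\sigma\|^2=2-2\sum_ia_ie^{-\varphi_i}$, and the uniformity term equals $2\sum_ia_i\varphi_i$. ∎

The last identity also shows that $\alpha(S)\le1$. We will repeatedly use

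$$
\int(T\eta)^2d\sigma\le\|\eta\|^2 . \tag{6}
$$

This follows from $\int v\,T\eta\,d\sigma=\langle v\sigma,\eta\rangle$ and $\|v\sigma\|^2\le\int v^2d\sigma$.

## B. Proof of Theorem 3

For $f\in\mathbb R^K$, let $\mathcal E(f)=\frac12\sum_{i,j}P_{ij}(f_i-f_j)^2$. For $\delta\in(0,1]$ and $m\in\mathbb Z$, let $\chi_m$ clip a real number to $[m\delta,(m+1)\delta]$. It acts on vectors entrywise.

**Lemma 1.** *Every configuration satisfies*

$$
\sum_m\big[\mathcal E(\chi_mg)+\mathcal E(\chi_mG)\big]\le2e^\delta\Delta,\qquad 
\sum_{m,i}a_i(\chi_mG_i-\chi_mg_i)^2\le4e^\delta\Delta. \tag{7}
$$

*If $\Delta\to0$ along a sequence, then $\sum_i|\alpha_i-a_i|\to0$. Moreover, $\varphi_i\to0$ and $G_i-g_i\to0$ in probability for $i\sim a$.*

*Proof.* We have $\psi(s)\ge e^{-\delta}s^2/2$ for $|s|\le\delta$. By convexity, $\psi(s)\ge e^{-\delta}\delta|s|/2$ for $|s|\ge\delta$. Hence

$$
\sum_m(\chi_ms-\chi_mt)^2\le\min\{|s-t|^2,\ \delta|s-t|\}\le2e^\delta\psi(s-t).
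$$

For vectors $f,f'$ with difference $w=f-f'$,

$$
\sum_{i,j}P_{ij}(f'_i-f_j)^2=\mathcal E(f)+\mathcal E(f')+w^\top Pw,\qquad \sum_ia_iw_i^2=\mathcal E(w)+w^\top Pw .
$$

The matrix $P$ is positive semidefinite, and $\mathcal E(w)\le2\mathcal E(f)+2\mathcal E(f')$. Taking $f=\chi_mg$ and $f'=\chi_mG$, summing over $m$ and using (2) gives (7).

For $\delta=1$, we have $\sum_m(\chi_ms-\chi_mt)^2\ge\frac12\min\{|s-t|,1\}^2$. Thus $\Delta\to0$ implies $G_i-g_i\to0$ in probability. The other claims follow from $\sum_ia_i\psi(\varphi_i)\to0$, because $|e^{-s}-1|\le\epsilon+C_\epsilon\psi(s)$ for every $\epsilon>0$. ∎

**Lemma 2.** *For $\rho$-bounded weights, let $U$ equal $u_i$ on the band*

$$
D_i=\{a_1+\dots+a_{i-1}\le V_e<a_1+\dots+a_i\}.
$$

*Then*

$$
\min\Delta\le\int\log\big(e^U\,Te^{-U}\big)d\sigma+CM/K .
$$

*Proof.* We have $\sigma(D_i)=a_i$. Draw each $\zeta_i$ uniformly from $D_i$, independently. Given $\zeta_i$, the sum $\sum_ja_jk_{ij}e^{u_i-u_j}$ has expectation at most $(e^UTe^{-U})(\zeta_i)+Ma_i$. Apply Jensen's inequality in (5), and use $e^UTe^{-U}\ge\rho^{-4}$. ∎

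**Proof of part 2.** Number the classes so that $u_i$ is nonincreasing. Then $e^{-U}$ is a uniformly bounded monotone function of $V_e$. By Helly's theorem, such functions form a precompact set in $L^2(\sigma)$. The contractions $T$ converge strongly to the identity as $\tau\to0$, hence uniformly on this set. Lemma 2 now gives $\min\Delta\to0$.

For continuous $v$,

$$
\Big|\int v\,d(\alpha-\sigma)\Big|\le2\|v-Tv\|_\infty+\|v\|_\infty\|\alpha-\sigma\|\to0 .
$$

Lemma 1 and (5) give the remaining claims. ∎

**Proof of part 1.** We use the packing asymptotics of [4]. There is $\Theta_d\in(0,\infty)$ such that, for every compact $D\subset S$, the largest $r$-separated subset of $D$ has $(\Theta_d\sigma(D)+o(1))r^{-d}$ points as $r\to0$.

Let $r$ be the largest possible separation of $K$ points in $S$. Then $Kr^d\to\Theta_d$, so $K/M\to0$ implies $\beta r^2\to\infty$. In a best packing, a ball of radius $(m+1)r$ contains at most $C(m+1)^d$ points. Therefore

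$$
\min F\le C\sum_{m\ge1}(m+1)^de^{-\beta m^2r^2/2}\le Ce^{-\beta r^2/2}.
$$

Fix $\epsilon\in(0,1)$. A class with a neighbor within distance $(1-\epsilon)r$ contributes at least $(c/K)e^{-\beta(1-\epsilon)^2r^2/2}$ to $F$. So a minimizer has only $o(K)$ such classes, and the others are $(1-\epsilon)r$-separated.

The fraction of classes in a compact set $D$ is thus at most $(1-\epsilon)^{-d}\sigma(D)+o(1)$. Let $\epsilon\to0$ and apply the portmanteau theorem. ∎

## C. Proof of Theorem 4

We first show that the uniformity term makes the configuration regular enough for $\mathcal E$ to control a Dirichlet energy. We then minimize that energy over rearrangements.

For $s\ge0$, let $k_s(x,y)=M_se^{-s|x-y|^2/2}$, normalized to have integral one in $y$, and let $T_s$ be its operator. Thus $k=k_\beta$ and $M_s\ge1$. By Laplace's method, $M_s\sim C_ds^{d/2}$ as $s\to\infty$. Also, for $y\sim k_s(x,\cdot)\sigma$, the vector $\sqrt s(y-x)$ converges with all moments to a standard Gaussian on $x^\perp$.

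As $\tau\to0$, we have, uniformly in $x,y$,

$$
k_{\beta/2}(x,y)\le C\int k_{\beta/2}(x,z)\,k(z,y)\,d\sigma(z), \tag{8}
$$

$$
\int k_{2\beta}(z,x)\,k_{2\beta}(z,y)\,d\sigma(z)\le(1+o(1))\,k(x,y). \tag{9}
$$

Inequality (8) follows from Jensen's inequality, since $k(\cdot,y)\sigma$ has mean $(1-O(\tau))y$. For (9), put $t=|x+y|/2$. The integral divided by $k(x,y)$ equals

$$
\frac{M_{2\beta}^2}{M_\beta M_{4\beta t}}\,e^{-2\beta(1-t)^2}.
$$

If $t\ge1-\beta^{-1/4}$, the fraction is $1+o(1)$. Otherwise the whole expression is at most $C\beta^{d/2}e^{-2\sqrt\beta}$.

**Lemma 3.** *Consider a sequence with $\tau\to0$ and $\|\alpha-\sigma\|^2=O(\tau)$. Let $f\in\mathbb R^K$ have uniformly bounded entries and $\mathcal E(f)=O(\tau)$. Suppose that $\sum_i\alpha_i\delta_{(\zeta_i,f_i)}$ converges weakly. Then the limit is the law of $(x,v(x))$ with $x\sim\sigma$, for some $v\in H^1(S)$, and*

$$
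\int|\nabla v|^2d\sigma\le2\liminf\beta\,\mathcal E(f).
$$

*Proof.* Pass to a subsequence realizing the lower limit. Define

$$
N=T_{\beta/2}\big[(T\alpha-1)^2\big],\qquad \Omega=\{N\le\tau^{1/4}\}.
$$

By (6), $\int N\,d\sigma=\int(T\alpha-1)^2d\sigma=O(\tau)$. Hence $\sigma(\Omega^c)=O(\tau^{3/4})$, and Cauchy–Schwarz gives

$$
\int_{\Omega^c}T\alpha\,d\sigma=O(\tau^{3/4}). \tag{10}
$$

Let $A=T_{2\beta}\alpha$. For $x\in S$, define a probability on the classes by $Q_x(j)=\alpha_jk_{2\beta}(x,\zeta_j)/A(x)$.

*Step 1: local equidistribution.* We claim that, uniformly over $x\in\Omega$ and unit vectors $\omega\perp x$,

$$
A(x)\to1,\qquad \beta\operatorname{Var}_{Q_x}(\omega\cdot\zeta_j)\to\tfrac12 . \tag{11}
$$

Take any sequence of points $x\in\Omega$, and rotate the configurations so that $x$ is fixed. Put $s_j=\sqrt\beta(\zeta_j-x)$ and $\mathfrak m=\sum_j\alpha_jk(x,\zeta_j)\delta_{s_j}$. By (8),

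$$
\int e^{|s|^2/4}d\mathfrak m\le C\,T_{\beta/2}\alpha(x)\le C\,T_{\beta/2}T\alpha(x)\le C\big(1+\sqrt{N(x)}\big)\le C .
$$

Along a subsequence, $\mathfrak m$ therefore converges to a measure $\mathfrak m_\infty$, together with its integrals of continuous functions of at most exponential growth. The limit is supported on $x^\perp$, because $s_j\cdot x=-\sqrt\tau|s_j|^2/2$.

For $z\in S$ and $t=\sqrt\beta(z-x)$,

$$
T\alpha(z)=e^{-|t|^2/2}\int e^{s\cdot t}d\mathfrak m(s).
$$

The right side converges locally uniformly in $t\in\mathbb R^h$. For $z\sim k_{\beta/2}(x,\cdot)\sigma$, the law of $t$ tends to a Gaussian with full support on $x^\perp$. Since $N(x)\to0$, it follows that

$$
\int e^{s\cdot t}d\mathfrak m_\infty(s)=e^{|t|^2/2}\quad\text{for all }t\in x^\perp .
$$

So $\mathfrak m_\infty$ is the standard Gaussian on $x^\perp$.

Replacing $k$ by $k_{2\beta}$ multiplies $\mathfrak m$ by $(2^{d/2}+o(1))e^{-|s|^2/2}$. The limit then becomes the Gaussian probability measure with covariance $\frac12I$ on $x^\perp$. The sequence of points was arbitrary, so (11) follows.

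*Step 2: the gradient bound.* Define the bounded Lipschitz function

$$
v_\tau=\frac{\sum_j\alpha_jf_j\,k_{2\beta}(\cdot,\zeta_j)}{\max\{A,1/2\}} .
$$

For small $\tau$, it equals $\mathbb E_{Q_x}f$ near every point of $\Omega$. Its derivative there in a tangent direction $\omega$ is $2\beta\operatorname{Cov}_{Q_x}(f_j,\omega\cdot\zeta_j)$. By Cauchy–Schwarz and (11),

$$
|\nabla v_\tau(x)|^2\le(2+o(1))\,\beta\operatorname{Var}_{Q_x}f\quad\text{on }\Omega .
$$

By (9),

$$
\int A^2\operatorname{Var}_{Q_x}f\,d\sigma
=\frac12\sum_{i,j}\alpha_i\alpha_j(f_i-f_j)^2\!\int k_{2\beta}(x,\zeta_i)k_{2\beta}(x,\zeta_j)\,d\sigma
\le(1+o(1))\mathcal E(f). \tag{12}
$$

Thus $\int_\Omega|\nabla v_\tau|^2d\sigma\le(2+o(1))\beta\mathcal E(f)$.

We also have $|\nabla_xk_{2\beta}|\le2\beta|x-y|k_{2\beta}\le C\sqrt\beta\,k$. Hence $|\nabla v_\tau|\le C\sqrt\beta\,T\alpha$ almost everywhere, and (10) gives $\int_{\Omega^c}|\nabla v_\tau|\,d\sigma\to0$.

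So $v_\tau$ is bounded in $W^{1,1}(S)$. Along a subsequence, $v_\tau\to v$ in $L^1$ and $1_\Omega\nabla v_\tau$ converges weakly in $L^2$. The weak limit is the distributional gradient of $v$, and weak lower semicontinuity gives the stated inequality.

*Step 3: the limit law.* Give the pair $(x,j)$ the measure $A(x)Q_x(j)\,d\sigma(x)$. Its $j$-marginal is $(\alpha_j)$, and $|x-\zeta_j|\to0$ in measure. The part with $x\notin\Omega$ has vanishing mass, by (10) and $A\le C\,T\alpha$. On $\Omega$, the density of $x$ tends to one, and $f_j-v_\tau(x)\to0$ in measure by (12). Therefore $(\zeta_j,f_j)$ has the same limit law as $(x,v_\tau(x))$ with $x\sim\sigma$. ∎

The next lemma is a case of the Pólya–Szegő inequality and its equality statement [6]. We include a short proof.

**Lemma 4.** *If $u\in H^1(S)$ has the same distribution as $u_*$, then $\int|\nabla u|^2d\sigma\ge\mathcal D$. Equality holds only if $u=u_*$ for some choice of the pole.*

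*Proof.* Let $\theta_e$ be the geodesic distance to $e$. We can write $u_*=Y\circ\theta_e$, where $Y\in C^1[0,\pi]$ and $Y'<0$ on $(0,\pi)$. Put $w=|Y'|\circ Y^{-1}$, so that $|\nabla u_*|=w(u_*)$ and $\int w(u)^2d\sigma=\mathcal D$.

The set $\{u_*>t\}$ is a cap with the same area as $\{u>t\}$. The coarea formula and the spherical isoperimetric inequality give

$$
\int w(u)|\nabla u|\,d\sigma=\int w(t)\operatorname{Per}\{u>t\}\,dt\ge\int w(t)\operatorname{Per}\{u_*>t\}\,dt=\mathcal D .
$$

Consequently,

$$
\int|\nabla u|^2d\sigma-\mathcal D\ge\int\big(|\nabla u|-w(u)\big)^2d\sigma\ge0 .
$$

Suppose that the left side is zero, and let $\vartheta=Y^{-1}(u)$. By the chain rule, the truncation of $\vartheta$ to $[\epsilon,\pi-\epsilon]$ lies in $H^1$ and has gradient of norm at most one. Letting $\epsilon\to0$ shows that $\vartheta$ has a representative that is 1-Lipschitz for geodesic distance.

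This representative is distributed as $\theta_e$, so it takes the values $0$ and $\pi$. It must do so at antipodal points $e'$ and $-e'$. The Lipschitz bounds from these two points give $\vartheta\le\theta_{e'}$ and $\pi-\vartheta\le\pi-\theta_{e'}$. Hence $\vartheta=\theta_{e'}$. ∎

**Proof of Theorem 4.** *Upper bound.* In Lemma 2 we have $\|U-u_*\|_\infty=O(1/K)$, and $M/K=o(\tau)$ by assumption.

The function $u_*$ is Lipschitz. For fixed $x$, let $X=u_*(x)-u_*(y)$ with $y\sim k(x,\cdot)\sigma$. Then

$$
\log\big(e^{u_*}Te^{-u_*}\big)(x)=\log\mathbb Ee^X=\mathbb EX+\tfrac12\operatorname{Var}X+O(\tau^{3/2}).
$$

The first term integrates to zero by symmetry of $k$. The quantity $\beta\operatorname{Var}X$ is bounded, and it tends to $|\nabla u_*(x)|^2$ for $x\ne\pm e$. Thus

$$
\min\Delta\le\tfrac\tau2\mathcal D+o(\tau).
$$

*Lower bound.* Take any sequence of configurations with $\Delta\le\frac\tau2\mathcal D+o(\tau)$. Pass to a subsequence along which $\sum_i\pi_i\delta_{(\zeta_i,u_i)}$ converges to the law of some pair $(x,t)$. Then $t$ is distributed as $u_*$.

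Fix $\delta\in(0,1]$ and recall that $g=\varphi-u$. By Lemma 1, for both $f=\chi_mg$ and $f=\chi_mG$, the measure $\sum_i\alpha_i\delta_{(\zeta_i,f_i)}$ converges to the law of $(x,\chi_m(-t))$. By (2) and (7), Lemma 3 applies to both choices. Hence $x\sim\sigma$, and each $\chi_m(-t)$ is an $H^1$ function of $x$.

Since $t$ is bounded, $-t$ is a constant plus finitely many of these truncations. So $t=u(x)$ for some $u\in H^1(S)$, and $|\nabla u|^2=\sum_m|\nabla\chi_m(-u)|^2$ almost everywhere. Average the two bounds from Lemma 3, sum over $m$, and use (7):

$$
\int|\nabla u|^2d\sigma\le\liminf\beta\sum_m\big[\mathcal E(\chi_mg)+\mathcal E(\chi_mG)\big]\le2e^\delta\liminf\beta\Delta .
$$

Letting $\delta\to0$ and applying Lemma 4,

$$
\mathcal D\le\int|\nabla u|^2d\sigma\le2\liminf\beta\Delta\le\mathcal D .
$$

*Sorting.* Equality holds throughout, so $u=u_*$ for some pole. Therefore $\sum_i\pi_i|u_*(\zeta_i)-u_i|\to0$. We have $u_i=\log p(i/K)+O(1/K)$ and $\pi_i\ge p(1)/K$, and the map $\log p\circ\Pi^{-1}$ is bi-Lipschitz. It follows that $\Lambda\to0$.

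Every subsequence has a further subsequence with these properties. This proves both (3) and the sorting statement. ∎

## D. Proof of Theorem 5

**The kernel of $R$.** The operator $T$ preserves nondecreasing functions $v$ of $x\cdot e$. To see this, suppose $x\cdot e>x'\cdot e$, and let $y\mapsto y'$ be the reflection exchanging $x$ and $x'$. Then

$$
Tv(x)-Tv(x')=\int_{\{y\cdot x>y\cdot x'\}}\big(k(x,y)-k(x',y)\big)\big(v(y)-v(y')\big)\,d\sigma(y)\ge0 .
$$

So the kernel of each $T^m$ is nondecreasing in $x\cdot y$. It is also bounded by $M$. Hence $R$ has a continuous positive definite kernel $r(x\cdot y)$, and $r$ is strictly increasing because of the term $m=1$.

We use the spherical Riesz inequality with its equality case ([2]; [1, Ch. 7]). For bounded, strictly increasing $r$, among the bounded functions $v$ with a given distribution, the maximizers of $\iint v(x)v(y)r(x\cdot y)\,d\sigma\,d\sigma$ are exactly the nonincreasing functions of $V_e$, for $e\in S$.

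**Lemma 5.** *Among laws $\Gamma$ of pairs $(x,t)$ with $x\sim\sigma$ and $t$ distributed as $q_*$, the functional*

$$
I(\Gamma)=\iint t\,t'\,r(x\cdot x')\,d\Gamma\,d\Gamma
$$

*is maximized exactly by the laws of $(x,q(V_e(x)))$, for $e\in S$. The maximum is positive.*

*Proof.* A maximizer $\Gamma$ exists by compactness. The maximum is positive because the eigenvalues of $T$ on spherical harmonics all lie in $(0,1]$.

Since $I$ is convex, $\Gamma$ also maximizes the linear functional $\Gamma'\mapsto\int tW(x)\,d\Gamma'$, where $W=R\,\mathbb E_\Gamma[t\mid x]$. The function $W$ is real analytic, has mean zero, and is not identically zero. Its level sets are therefore null.

The monotone coupling uniquely maximizes the expected product of two bounded real variables. Since $W(x)$ has no atoms, $t$ is a function of $W(x)$, and hence of $x$. The Riesz inequality finishes the proof. ∎

Define

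$$
\nu=\frac1K\sum_i\delta_{\zeta_i},\qquad \xi=\frac1K\sum_iq_i\delta_{\zeta_i},\qquad \eta=\nu-\sigma,\qquad \mu=\nu+\varepsilon\xi .
$$

Then $F=\log(K/M)+\Phi$, where $\Phi=\int\log(1+T\eta)\,d\mu$.

**Upper bound.** Let $n=-(2-T)^{-1}q_*$, which is bounded and has mean zero. Cut $S$ into consecutive latitude bands of mass $1/K$ under $(1+\varepsilon n)\sigma$. Draw each $\zeta_i$ independently from this measure conditioned on band $i$.

The function $\tilde q$ that equals $q_i$ on band $i$ tends to $q_*$ in $L^1$, because $q$ is bounded and continuous almost everywhere. Jensen's inequality, used as in Lemma 2, gives

$$
\begin{aligned}
\mathbb E\Phi&\le\int\log(1+\varepsilon Tn+M/K)\,(1+\varepsilon\tilde q)(1+\varepsilon n)\,d\sigma\\
&=\varepsilon^2\int\Big[(n+q_*)Tn-\tfrac12(Tn)^2\Big]d\sigma+o(\varepsilon^2)\\
&=-\frac{\varepsilon^2}2\int q_*Rq_*\,d\sigma+o(\varepsilon^2).
\end{aligned}
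$$

The last line uses $R=T(2-T)^{-1}$.

**Lower bound.** Suppose $F\le\min F+o(\varepsilon^2)$. Then eventually $\Phi\le0$, so $\Delta=\Phi+\sum_i\pi_iu_i\to0$. The kernel $k$ is now fixed and bounded, so (2) and Lemma 1 give $\|\eta\|\to0$. Expanding $k$ in powers of $x\cdot y$ shows that all moments of $\eta$ tend to zero. Hence $\nu$ and $\mu$ converge weakly to $\sigma$.

The functions $T\eta/\|\eta\|$ are uniformly bounded and equicontinuous, since $T\eta(x)=\langle\delta_x,\eta\rangle$. Expanding the logarithm therefore gives

$$
\Phi=\|\eta\|^2-\tfrac12\int(T\eta)^2d\sigma+\varepsilon\langle\xi,\eta\rangle+o(\|\eta\|^2).
$$

By (6) and $\Phi\le0$, we get $\|\eta\|=O(\varepsilon)$.

Expand in an orthonormal basis of spherical harmonics. A harmonic with eigenvalue $\lambda$ and coefficients $\hat\eta,\hat\xi$ contributes

$$
\Big(\lambda-\frac{\lambda^2}2\Big)\hat\eta^2+\varepsilon\lambda\hat\xi\hat\eta\ \ge\ -\frac{\varepsilon^2}2\,\frac\lambda{2-\lambda}\,\hat\xi^2 .
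$$

Summing gives $\Phi\ge-\frac{\varepsilon^2}2\iint r\,d\xi\,d\xi+o(\varepsilon^2)$.

Comparison with the upper bound shows that every weak limit $\Gamma$ of $\frac1K\sum_i\delta_{(\zeta_i,q_i)}$ satisfies $I(\Gamma)\ge\int q_*Rq_*\,d\sigma$. By Lemma 5, equality holds and $\Gamma$ has the claimed form. This proves (4) and the convergence. ∎

## E. Proof of Theorem 6 and Theorem 7

**Proof of Theorem 6.** Let $v=\frac1K\sum_i(K\pi_i-1)^2$, which is bounded away from zero for large $K$. Put $s_i=t(K\pi_i-1-v/2)$. Then $\sum_i\pi_is_i=tv/2$ and $\frac1K\sum_is_i=-tv/2$, so

$$
\frac1K\sum_{i,j}\pi_ie^{s_is_j}=1-t^2v^2/4+O(t^4).
$$

We can therefore fix $t,c_0>0$, depending only on $p$, such that for large $K$,

$$
|s_i|\le1,\qquad \frac1{K-1}\sum_{i\ne j}\pi_ie^{s_is_j}\le e^{-3c_0}.
$$

Take $\zeta_i=\sqrt\tau s_ie+\sqrt{1-\tau s_i^2}\,\omega_i$, where the $\omega_i$ are independent uniform unit vectors in $e^\perp$. A coordinate of such a vector has moment generating function at most $e^{\lambda^2/(2d)}$. Hence $\mathbb Ee^{\beta\zeta_i\cdot\zeta_j}\le e^{s_is_j+\beta^2/(2d)}$ for $i\ne j$. Once $\beta^2/(2d)\le c_0$, Jensen's inequality gives

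$$
\min F\le\log\big(1+(K-1)e^{-\beta-2c_0}\big).
$$

For any configuration, put $\bar\zeta_\pi=\sum_i\pi_i\zeta_i$ and $\bar\zeta=\frac1K\sum_i\zeta_i$. Convexity of $e^s$ and of $\log(1+e^s)$ gives

$$
F\ge\log\big(1+(K-1)e^{-\beta+\beta X}\big),\qquad X=\frac{K\,\bar\zeta_\pi\cdot\bar\zeta-1}{K-1}.
$$

A minimizer thus has $X\le-2c_0\tau$. For $K\ge C/\tau$, this implies $\bar\zeta_\pi\cdot\bar\zeta\le-c_0\tau$. Then

$$
|\bar\zeta_\pi-\bar\zeta|^2\ge-4\,\bar\zeta_\pi\cdot\bar\zeta\ge4c_0\tau .
$$

Choose the direction of $\bar\zeta_\pi-\bar\zeta=\frac1K\sum_i(K\pi_i-1)\zeta_i$. ∎

**Proof of Theorem 7.** Let $\theta$ be the central angle of the regular $K$-gon. That polygon gives $\min F\le Ce^{\beta(\cos\theta-1)}$. At a minimizer, every gap between consecutive classes is therefore at least $\theta-O(\tau)$. Since the gaps sum to $K\theta$, they have the form $\theta+\tau t_{ij}$, with $t_{ij}=O(1)$ and $\sum t_{ij}=0$.

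Non-adjacent pairs are exponentially negligible. Summing over adjacent pairs,

$$
F=(1+o(1))\,e^{\beta(\cos\theta-1)}\sum_{\{i,j\}}(\pi_i+\pi_j)\,e^{-t_{ij}\sin\theta}.
$$

By the AM–GM inequality, the minimum of the sum over $t$ is $K\prod_{\{i,j\}}(\pi_i+\pi_j)^{1/K}$. There are finitely many cyclic orders, so for small $\tau$ an optimal order minimizes this product.

The minimizing order is Supnick's tour [19], which we verify directly. If the cycle reads $i,j,\dots,l,n$, reversing the segment from $j$ to $l$ changes only two factors, and

$$
(\pi_i+\pi_j)(\pi_l+\pi_n)-(\pi_i+\pi_l)(\pi_j+\pi_n)=(\pi_i-\pi_n)(\pi_l-\pi_j).
$$

Taking $i=1$ and $l=2$ shows that classes 1 and 2 are adjacent.

Now suppose that classes $1,\dots,m$ form an arc with ends $m-1$ and $m$, where $2\le m<K$. Let $j$ be the outer neighbor of $i=m-1$. If $j\ne m+1$, take $l=m+1$. Then $n\ge m$ and $j>m+1$, so the reversal strictly lowers the product, a contradiction. Hence $m+1$ is adjacent to $m-1$, and induction gives the stated order. ∎
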